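# THE VALUE OF ADJOINT INFORMATION IN HIERARCHICAL NASH GAMES WITH QUADRATIC-PLUS-NONSMOOTH PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension-free oracle complexity of a monotone generalized Nash game played over the equilibria of a lower-level monotone game. The data are bounded, and each lower-level payoff is a quadratic function plus a convex nonsmooth term that is accessed through values and subgradients. Tikhonov methods bring the Minty gaps of both levels below $\delta$ with $O(\delta^{-4})$ evaluations. We show that, if $K$ products with the transposed Jacobian of the lower-level pseudo-gradient are also allowed, the optimal number of evaluations is of order $\delta^{-2}+\delta^{-4}/(K+1)^2$, up to a factor $O((\log\log\delta^{-1})^3)$. The lower bound covers randomized methods and uses games of dimension polynomial in $1/\delta$. The upper bound is attained by a deterministic projected subgradient method. Thus the exponent 4 is optimal without such products, and about $1/\delta$ of them are necessary and sufficient to reduce it to 2.

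**Key words.** Hierarchical Games, Generalized Variational Inequality, Oracle Complexity, Lower Bounds, Transpose-Free Methods

**MSC codes.** 90C33, 90C60, 65K15, 91A65

## 1. Introduction

We investigate the cost of solving a Generalized Nash Equilibrium Problem (GNEP) whose players must jointly choose an equilibrium of a lower-level Nash Equilibrium Problem (NEP). Lampariello, Sagratella and Sasso [13] formulate this model with nonsmooth payoffs. They prove that an averaged Tikhonov method satisfies the Minty inequalities of both levels within $\delta$ after $O(\delta^{-4})$ iterations. A single nonsmooth monotone game needs only $O(\delta^{-2})$ iterations. We determine how much of this difference can be removed when the smooth lower-level terms are quadratic, so that their pseudo-gradient is an affine map $My+q$. Both examples of [13], including multi-portfolio selection, are of this type.

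The answer depends on information that Tikhonov methods never request, namely products with $M^\top$. We refer to these as *adjoint calls*, and to ordinary evaluations of the payoffs and of the players' own subgradients as *forward calls*. With $K$ adjoint calls and normalized data, the number of forward calls needed for lower-level accuracy $\delta$ and upper-level accuracy $\varepsilon$, uniformly in the dimension, is of order

$$
\Phi(\delta,\varepsilon,K)\triangleq\frac1{\varepsilon^2}+\frac1{\delta^2}+\frac{1}{\delta^2\max\{\varepsilon,(K+1)\delta\}^2}, \tag{1.1}
$$

up to a factor $O((\log\log\varepsilon^{-1})^3)$ (Theorem 6.1). For $K=0$ and $\varepsilon=\delta$ that factor is absent. The bound of [13] is then optimal, already for four lower-level players with a unique equilibrium.

As for earlier work, $O(\delta^{-4})$ is the best published guarantee we know for games whose lower-level nonsmooth terms are accessed by subgradients [11, 13]; see also [10]. The order $\delta^{-2}$ is available for Lipschitz lower-level operators [11, 16], for Lipschitz operators plus terms with computable proximal maps [8], and, up to logarithms, when both levels are minimization problems [17]. The faster methods of [2] use resolvents and a summability condition on the lower level. Access to the transpose is known to matter in numerical linear algebra [7, 9]. We know of no earlier result that relates it to the cost of a hierarchical problem.

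Our lower bound rests on a relay game, in which the solution of one player's nonsmooth problem is handed along a chain of players (Proposition 3.1). The upper level prescribes the last player's action, and a small lower-level gap forces this action to be traced back to the start of the chain (Proposition 3.2). Each adjoint call goes back by one link. A method with too few of them must instead solve the nonsmooth problem to high accuracy (Theorem 4.2). The nonsmooth term is a variant of the classical function of [15]. It is hidden by random rotations, in the manner of [3, 6].

For the upper bound we use the Minty gap as a penalty, as in [5], and let a second sequence search online for violated inequalities, as in [1]. Testing these inequalities close to the current iterate damps the only term that contains $M^\top$, so old adjoint products can be reused. Occasional midpoint steps, of the kind in [12, 18], limit how often the products must be recomputed (Theorem 5.2). An accuracy certificate in the sense of [14] then lets us tune the penalty weight by bisection on a logarithmic scale, a device used for stepsizes in [4] (Theorem 5.3).

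Section 2 contains the model and the oracles. We construct the relay game in section 3 and derive the lower bounds in section 4. Section 5 is devoted to the algorithm, and section 6 combines the two sides.

## 2. The hierarchical model and its oracles

We adopt the framework of [13], with quadratic smooth terms at the lower level. Norms are Euclidean or spectral unless otherwise indicated.

### 2.1. The lower-level NEP

Player $\nu$ minimizes $\theta^l_\nu(y^\nu,y^{-\nu})+\varphi^l_\nu(y^\nu)$ over $y^\nu\in Y_\nu$. We put

$$
Y\triangleq\prod_\nu Y_\nu\subseteq\mathbb R^p,\qquad A\triangleq[\nabla_{y^\nu}\theta^l_\nu]_\nu,\qquad \varphi(y)\triangleq\sum_\nu\varphi^l_\nu(y^\nu),\qquad F\triangleq A+\partial\varphi .
$$

**Assumptions A**

- **A1** The sets $Y_\nu$ are nonempty, convex and compact, and $\operatorname{diam}Y\le1$.
- **A2** Each $\theta^l_\nu$ is quadratic, and convex in $y^\nu$. The map $A(y)=My+q$ is monotone on $Y$, with $\|M\|\le1$ and $\|A(y)\|\le1$ on $Y$.
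- **A3** Each $\varphi^l_\nu$ is finite and convex, and the subgradients of $\varphi$ on $Y$ have norm at most 1.

By [13, Propositions 3.2–3.4], the equilibrium set is nonempty, convex and compact, and equals

$$
E=\{x\in Y:\ \exists f_x\in F(x)\text{ with }f_x^\top(v-x)\ge0\ \ \forall v\in Y\}. \tag{2.1}
$$

### 2.2. The upper-level GNEP

The same variables are divided into new blocks $x^\mu$. Player $\mu$ minimizes $\theta^u_\mu(x^\mu,x^{-\mu})+\varphi^u_\mu(x^\mu)$ subject to $x\in E$. Let $G\triangleq[\nabla_{x^\mu}\theta^u_\mu+\partial\varphi^u_\mu]_\mu$.

**Assumptions B**

- **B1** Each $\theta^u_\mu$ is continuously differentiable, and convex in $x^\mu$. Each $\varphi^u_\mu$ is finite and convex.
- **B2** The map $[\nabla_{x^\mu}\theta^u_\mu]_\mu$ is monotone on $Y$, and $\|g\|\le1$ for all $g\in G(y)$, $y\in Y$.

The unit bounds are a normalization. Suppose that $Y$ has diameter $D$, that $\overline F$ bounds $D\|M\|$, $A$ and $\partial\varphi$, and that $\overline G$ bounds $G$. After rescaling, our results apply with $\delta/(D\overline F)$ and $\varepsilon/(D\overline G)$ in place of $\delta$ and $\varepsilon$.

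### 2.3. Accuracy and information

We use the Minty gaps

$$
\operatorname{gap}^l(z)\triangleq\sup_{v\in Y,\ f_v\in F(v)}f_v^\top(z-v),\qquad
\operatorname{gap}^u(z)\triangleq\sup_{v\in E,\ g_v\in G(v)}g_v^\top(z-v),
$$

which are $-\psi^l$ and $-\psi^u$ in [13, Remark 6.8]. Both are convex. On $Y$ we have $\operatorname{gap}^l\ge0$ and $|\operatorname{gap}^u|\le1$. A point $z\in Y$ is a *$(\delta,\varepsilon)$-solution* if $\operatorname{gap}^l(z)\le\delta$ and $\operatorname{gap}^u(z)\le\varepsilon$. As in [13], the second requirement is one-sided.

A method knows $Y$ and the partitions of the variables. It learns about the payoffs through two kinds of calls.

- A *forward call* at $y\in Y$ returns the values of all payoff terms at $y$, the vector $A(y)$, an element of $\partial\varphi(y)$ and an element of $G(y)$.
- An *adjoint call* at $u\in\mathbb R^p$ returns $M^\top u$.

The vector $M^\top u$ is the gradient of $y\mapsto u^\top A(y)$. It describes how each player's action affects the marginal costs of the others. Calls and output may be arbitrary measurable functions of earlier answers and of a random seed.

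**DEFINITION 2.1.** *$\mathcal T(\delta,\varepsilon,K)$ is the least integer $T$ with the following property. For every dimension, set $Y$ and choice of partitions, some method makes at most $T$ forward and $K$ adjoint calls and returns a $(\delta,\varepsilon)$-solution with probability at least $1/2$. This must hold for all payoffs satisfying Assumptions **A** and **B**, whichever subgradients the oracle selects.*

## 3. The relay game

Fix integers $n\ge3$ and $d\ge m\ge2$, and a number $\sigma\in(0,1]$. Put $a\triangleq n^{-1/2}$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

Define $\omega\in\mathbb R^d$ by $\omega_j=\zeta(2m-j)$ for $j\le m$ and $\omega_j=0$ for $j>m$, where $\zeta>0$ is such that $\|\omega\|=1/16$. Since $m^3\zeta^2\le\|\omega\|^2\le4m^3\zeta^2$,

$$
\frac1{32m^{3/2}}\le\zeta\le\frac1{16m^{3/2}},\qquad \omega_j\le\frac{2\|\omega\|}{\sqrt m}. \tag{3.1}
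$$

The function $\chi(x)\triangleq\max_{j\le m}(\omega_j-x_j)$ is convex and 1-Lipschitz, and $\partial\chi(\omega)=-\operatorname{conv}\{e_1,\dots,e_m\}$.

The lower-level players $0,\dots,n$ choose vectors in $\mathbb R^d$, with

$$
Y\triangleq\{y:\ \|y^0\|\le1/4,\ \ \|y^i\|\le a/4\ \ (1\le i<n),\ \ \|y^n\|\le1/4\}. \tag{3.2}
$$

Write $s^0=\sigma ay^0$, $s^i=y^i$ for $1\le i<n$, and $s^n=ay^n$. We define the blocks of $A(y)=My$ by

$$
\begin{aligned}
4A^0&=\tfrac12\sigma a\,s^0, & 4A^1&=\tfrac12s^1-s^0, & 4A^2&=s^2-s^1+s^0,\\
4A^i&=s^i-s^{i-1}\ \ (3\le i<n), & 4A^n&=a\left(\tfrac12s^n-s^{n-1}\right).
\end{aligned} \tag{3.3}
$$

Thus $M=B\otimes I_d$ for a lower triangular matrix $B$ with positive diagonal, and $A$ is the pseudo-gradient of the payoffs

$$
\theta^l_i(y)=\tfrac12B_{ii}\|y^i\|^2+\sum_{j<i}B_{ij}\,(y^i)^\top y^j. \tag{3.4}
$$

Only player 0 has a nonsmooth term, namely $\varphi^l_0\triangleq B_{00}\|\omega\|_1\,\chi$, where $B_{00}=\sigma^2/(8n)$. A single upper-level player minimizes $\|y^n-2\sigma\omega\|$.

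**PROPOSITION 3.1.** *If $m\le(128n/\sigma^2)^2$, the relay game satisfies Assumptions **A** and **B**. Its only lower-level equilibrium is*

$$
y_*=(\omega,\ 2\sigma a\omega,\ \sigma a\omega,\dots,\sigma a\omega,\ 2\sigma\omega),
$$

*and $0\in F(y_*)$.*

*Proof.* Points of $Y$ have squared norm at most $3/16$, which gives **A1**. Expanding (3.3), we find

$$
8\,y^\top My=\|s^0-s^1+s^2\|^2+\sum_{i=3}^n\|s^i-s^{i-1}\|^2\ge0 .
$$

The absolute row and column sums of $4B$ are at most 3, so $\|M\|\le3/4$ and **A2** holds. The Lipschitz constant of $\varphi^l_0$ is at most $B_{00}\sqrt m/16\le1$, which gives **A3**. Assumptions **B** are immediate.

Since $\omega/\|\omega\|_1\in\operatorname{conv}\{e_1,\dots,e_m\}$, we have $0\in B_{00}\omega+\partial\varphi^l_0(\omega)$. Substitution in (3.3) gives $A^i(y_*)=0$ for $i\ge1$. Hence $0\in F(y_*)$, and $y_*\in Y$ is an equilibrium. Each payoff is strongly convex in its player's variable and otherwise depends only on players of smaller index. Uniqueness follows by induction on the index. ∎

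The quadratic form above vanishes on the directions with $s^0=0$ and $s^1=\dots=s^n$, but $M$ does not. These directions make the Minty gap grow linearly in the mismatch between the two ends of the relay.

**PROPOSITION 3.2.** *In the relay game, every $z\in Y$ satisfies*

$$
\operatorname{gap}^l(z)\ge\frac{\|z^1/a-z^n\|}{64n},\qquad \operatorname{gap}^u(z)=\|z^n-2\sigma\omega\|.
$$

*Proof.* For a unit vector $e\in\mathbb R^d$, let $\pi\triangleq\frac18(0,ae,\dots,ae,e)$ and $v\triangleq y_*+\pi$. Then $v\in Y$, and (3.3) gives

$$
M\pi=\frac a{64}\,(0,e,0,\dots,0,-ae).
$$

Because $\pi^0=0$ and $0\in F(y_*)$, we have $M\pi\in F(v)$. Also $v^1=av^n$, so $(M\pi)^\top v=0$. Therefore

$$
\operatorname{gap}^l(z)\ge(M\pi)^\top z=\frac a{64}\,e^\top(z^1-az^n).
$$

Maximizing over $e$ proves the first claim. The second holds because $E=\{y_*\}$ and $G(y_*)$ is the unit ball of the last block. ∎

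## 4. On the number of forward calls that every method needs

We say that an instance is *of relay type* if it has the following form.

- The set $Y$ is (3.2), and the smooth lower-level payoffs are (3.4). The matrix $B$ is lower triangular, with $B_{ij}=0$ whenever $i\ge3$ and $j\le i-2$.
- For some $c_1,c_2,c_3\ge0$, we have $\varphi(y)=c_1\chi(y^0)$, and a single upper-level player minimizes $c_2\chi(y^0)+c_3\|y^n-2\sigma\omega\|$.

Given orthogonal $d\times d$ matrices $V_0,\dots,V_n$, put $V\triangleq\operatorname{diag}(V_0,\dots,V_n)$. The *rotated instance* is obtained by composing all payoffs with $V^\top$. Rotation preserves $Y$ and Assumptions **A** and **B**, and the rotated gaps at $Vz$ equal the original gaps at $z$. In this section the oracle returns subgradients of least norm.

The next lemma, proved in Appendix A.1, says that the first two blocks of the output can use essentially one coordinate of $\omega$ per forward call.

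**LEMMA 4.1.** *Let $n\ge K+3$, $m>T$, $H\triangleq(n+1)(T+K+1)$ and $d\ge H+T+1+16Hm/\zeta^2$. Rotate an instance of relay type by independent Haar-distributed matrices $V_0,\dots,V_n$. Let $Vz$ be the output of a method that makes at most $T$ forward and $K$ adjoint calls. With probability at least $3/4$,*

$$
|z^i_j|\le\zeta\|z^i\|\qquad\text{for } i\in\{0,1\},\ \ T<j\le m. \tag{4.1}
$$

**THEOREM 4.2.** *Let $n\ge\max\{K+3,\varepsilon/\delta\}$ be an integer with $1040\,n\delta\le1$. Then*

$$
\mathcal T(\delta,\varepsilon,K)\ge\frac{10^{-10}}{n^2\delta^4}.
$$

*The bound holds already for instances with $n+1$ lower-level players, a unique lower-level equilibrium, one upper-level player, and dimension polynomial in $1/\delta$.*

*Proof.* Take the relay game with $\sigma=1040\,n\delta$ and $m=\lfloor(128n/\sigma^2)^2\rfloor$. Let $T\le m/16$, and choose the least $d$ allowed by Lemma 4.1. By (3.1), this $d$ is polynomial in $1/\delta$.

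If $z$ is a $(\delta,\varepsilon)$-solution, Proposition 3.2 yields

$$
\|z^1/a-2\sigma\omega\|\le64n\delta+\varepsilon\le65n\delta=\tfrac12\|2\sigma\omega\|.
$$

So $z^1\ne0$, and its angle with $\omega$ is at most $30^\circ$:

$$
\omega^\top z^1\ge\tfrac{\sqrt3}2\|\omega\|\|z^1\|. \tag{4.2}
$$

If instead $z$ satisfies (4.1), we treat the first $T$ coordinates separately and use (3.1):

$$
\omega^\top z^1\le\left(2\sqrt{T/m}+\zeta\sqrt m\right)\|\omega\|\|z^1\|\le\tfrac9{16}\|\omega\|\|z^1\|.
$$

For $z^1\neq0$ this is incompatible with (4.2). By Lemma 4.1, the success probability of any method, averaged over $V$, is at most $1/4$. It is therefore at most $1/4$ for some fixed $V$. We conclude that

$$
\mathcal T(\delta,\varepsilon,K)>\frac m{16}\ge\frac1{32}\left(\frac{128}{1040^2\,n\delta^2}\right)^2\ge\frac{10^{-10}}{n^2\delta^4}. \qquad∎
$$

We also need the classical single-level bound [15], stated for Minty gaps.

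**PROPOSITION 4.3.** *If $\min\{\delta,\varepsilon\}\le1/128$, then $\mathcal T(\delta,\varepsilon,K)\ge2^{-13}\min\{\delta,\varepsilon\}^{-2}$ for every $K$.*

*Proof.* Take $B=0$. Adjoint calls then return zero and can be omitted, so Lemma 4.1 applies with $K=0$, $n=3$ and $m=T+2$.

For $(c_1,c_2,c_3)=(1,0,0)$, test the lower-level gap at $(\omega,0,\dots,0)$ with the subgradient $-e_m$. Under (4.1),

$$
\operatorname{gap}^l(z)\ge\omega_m-z^0_m\ge m\zeta-\zeta/4\ge\frac1{64\sqrt m}.
$$

For $(c_1,c_2,c_3)=(0,1,0)$ we have $E=Y$, and the same estimate holds for $\operatorname{gap}^u$. A successful method thus needs $T+2\ge(64\min\{\delta,\varepsilon\})^{-2}$. The right-hand side is at least 4, and the claim follows. ∎

## 5. On the solution of the hierarchical GNEP with few adjoint calls

Assumptions **A** and **B** hold throughout this section. Define

$$
Q(u)\triangleq u^\top Mu,\qquad \Gamma(y,x)\triangleq A(x)^\top(y-x)+\varphi(y)-\varphi(x).
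$$

Monotonicity and the convexity of $Y$ give $Q\ge0$ on the linear span of $Y-Y$. The function $\Gamma$ is convex in $y$. By the subgradient inequality, monotonicity and (2.1),

$$
\operatorname{gap}^l(z)\le\max_{x\in Y}\Gamma(z,x),\qquad \Gamma(x,w)\le0\quad\forall x\in E,\ w\in Y. \tag{5.1}
$$

### 5.1. A fixed weight

Algorithm 5.1 updates a candidate $y_k$ and a challenger $v_k$. The candidate responds to the Minty inequality at the nearby point $(1-\tau)y_k+\tau v_k$. The challenger would need the vector $(M+M^\top)(y_k-v_k)$. It uses instead the value $\bar s$ of this expression at an anchor $(\bar y,\bar v)$.

> **Algorithm 5.1** Lazy adjoint subgradient method
>
> **Data:** $\Delta\in(0,1]$, $\eta>0$, an integer $J\ge1$, and $y_1=v_1\in Y$.
>
> Set $\tau=\min\{1,J\Delta/32\}$, $r=\sqrt{8/J}$, $\Lambda=\eta+6/\tau$, $\gamma=\Delta/(2\Lambda^2)$ and $\bar k=\lceil16\Lambda^2/\Delta^2\rceil$. Set $(\bar y,\bar v)=(y_1,v_1)$ and $\bar s=0$.
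>
> **For** $k=1,\dots,\bar k$:
>
> 1. Make forward calls at $y_k$ and $v_k$. Let $g_k\in G(y_k)$, $\xi_k\in\partial\varphi(y_k)$ and $\xi'_k\in\partial\varphi(v_k)$ be the returned elements.
> 2. If the previous iteration ended with a reset, make an adjoint call and set $\bar s\leftarrow A(\bar y)-A(\bar v)+M^\top(\bar y-\bar v)$.
> 3. Compute
> $$
> \begin{aligned}
> a_k&=(1-\tau)A(y_k)+\tau A(v_k), & \rho_k&=a_k^\top(y_k-v_k)+\varphi(y_k)-\varphi(v_k),\\
> h_k&=\eta g_k+(a_k+\xi_k)/\tau, & h'_k&=A(y_k)+\xi'_k-\tau\bar s .
> \end{aligned}
> $$
> 4. Set $y_{k+1}=P_Y(y_k-\gamma h_k)$ and $v_{k+1}=P_Y(v_k-\gamma h'_k)$, where $P_Y$ is the Euclidean projection.
> 5. If $\|(y_{k+1},v_{k+1})-(\bar y,\bar v)\|>r$, perform a *reset*: replace both pairs by their midpoint. Leave the loop if this is the $J$-th reset.
>
> **Return**, with $k$ the last iteration,
> $$
> z=\frac1k\sum_{j=1}^ky_j,\qquad c=\frac\Delta2+\max_{x\in Y}\frac1k\sum_{j=1}^k\left[\rho_j+h_j'^\top(v_j-x)\right].
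> $$

After a reset, the anchor is the current pair, so step 2 needs no extra forward call. One run therefore makes at most $2\bar k$ forward calls and $J-1$ adjoint calls.

**LEMMA 5.1.** *At every iteration of Algorithm 5.1,*

$$
\eta g_x^\top(y_k-x)+\rho_k\le h_k^\top(y_k-x)\qquad\forall x\in E,\ g_x\in G(x), \tag{5.2}
$$

$$
\Gamma(y_k,x)\le\rho_k+h_k'^\top(v_k-x)+\Delta/2\qquad\forall x\in Y. \tag{5.3}
$$

*Proof.* We drop the index $k$ from $y,v,\xi,\xi',\rho,h'$. Let $w\triangleq(1-\tau)y+\tau v$, so that $a_k=A(w)$. For $x\in E$, convexity of $\varphi$ and (5.1) give

$$
(A(w)+\xi)^\top(y-x)\ge\Gamma(y,w)-\Gamma(x,w)\ge\Gamma(y,w)\ge\tau\rho .
$$

The last step uses $y-w=\tau(y-v)$ and $\varphi(w)\le(1-\tau)\varphi(y)+\tau\varphi(v)$. Dividing by $\tau$ and using the monotonicity of $G$ proves (5.2).

Now let $x\in Y$, and put $u=y-v$, $\bar u=\bar y-\bar v$ and $u'=y-x$. Since $\bar s=\nabla Q(\bar u)$ and $u'-u=v-x$, expanding $Q$ at $\bar u$ gives

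$$
\begin{aligned}
Q(u')&=Q(u)+\bar s^\top(v-x)+Q(u'-\bar u)-Q(u-\bar u)\\
&\ge Q(u)+\bar s^\top(v-x)-Q(u-\bar u).
\end{aligned}
$$

Moreover $Q(u')\ge\tau Q(u')$ and $\rho=A(y)^\top u-\tau Q(u)+\varphi(y)-\varphi(v)$. Hence

$$
\begin{aligned}
\Gamma(y,x)&=A(y)^\top u'-Q(u')+\varphi(y)-\varphi(x)\\
&\le A(y)^\top u'-\tau Q(u')+\varphi(y)-\varphi(v)+\xi'^\top(v-x)\\
&\le\rho+h'^\top(v-x)+\tau Q(u-\bar u).
\end{aligned}
$$

By step 5, the pair $(y,v)$ is within distance $r$ of the anchor. So $\tau Q(u-\bar u)\le2\tau r^2=16\tau/J\le\Delta/2$, and (5.3) follows. ∎

The next proof shows that each reset improves the usual subgradient estimate by a fixed amount. Running out of adjoint calls is therefore as good a reason to stop as running out of iterations.

**THEOREM 5.2.** *The output of Algorithm 5.1 satisfies*

$$
0\le\operatorname{gap}^l(z)\le c,\qquad \eta\operatorname{gap}^u(z)+c\le\Delta. \tag{5.4}
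$$

*Proof.* The bound $\operatorname{gap}^l(z)\le c$ follows by averaging (5.3), using (5.1) and the convexity of $\Gamma(\cdot,x)$.

Fix $X=(x,x')\in Y\times Y$, and let

$$
S(X)\triangleq\sum_{j=1}^k\left[h_j^\top(y_j-x)+h_j'^\top(v_j-x')\right].
$$

We have $\|h_j\|\le\eta+2/\tau$ and $\|h'_j\|\le4$, so $\|(h_j,h'_j)\|\le\Lambda$.

The resets divide the run into phases. Consider a phase of $\ell$ iterations that starts at the anchor $U$ and whose last execution of step 4 produces the pair $W$. By nonexpansiveness of the projection, its contribution to $2\gamma S(X)$ is at most

$$
\|U-X\|^2-\|W-X\|^2+\ell\gamma^2\Lambda^2 .
$$

With $U^+\triangleq(U+W)/2$, the parallelogram law gives

$$
\|U-X\|^2-\|W-X\|^2=2\left(\|U-X\|^2-\|U^+-X\|^2\right)-\tfrac12\|U-W\|^2 .
$$

The next phase, if there is one, starts at $U^+$, so the terms in parentheses telescope. The squared diameter of $Y\times Y$ is at most 2, and $\|U-W\|>r$ for a phase that ends with a reset. If $J'$ resets occurred, we obtain

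$$
\frac{S(X)}k\le\frac{4-J'r^2/2}{2\gamma k}+\frac{\gamma\Lambda^2}2=\frac{2(1-J'/J)}{\gamma k}+\frac\Delta4 .
$$

At termination $J'=J$ or $k=\bar k$. In both cases $S(X)/k\le\Delta/2$.

Choose $x\in E$ and $g_x\in G(x)$, and let $x'$ attain the maximum in the definition of $c$. Averaging (5.2) gives

$$
\eta g_x^\top(z-x)+c\le S(X)/k+\Delta/2\le\Delta .
$$

Taking the supremum over $x$ and $g_x$ completes the proof. ∎

### 5.2. The choice of the weight

By (5.4), a large value of $c$ certifies a negative upper-level gap. This surplus can offset the upper-level error of a nearly feasible point computed with a comparable weight. For $\varepsilon\in(0,1)$, let

$$
I\triangleq\lceil\log_2(1/\varepsilon)\rceil,\qquad R\triangleq2+\lceil\log_2I\rceil .
$$

**THEOREM 5.3.** *Let $\delta,\varepsilon\in(0,1)$, and let $K\ge0$ be an integer. Under Assumptions **A** and **B**, a deterministic method finds a $(\delta,\varepsilon)$-solution with at most $K$ adjoint calls and*

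$$
O\!\left(\frac R{\varepsilon^2}+\frac R{\delta^2}+\frac{R^3}{(K+1)^2\delta^4}\right) \tag{5.5}
$$

*forward calls. The implied constant is absolute.*

*Proof.* Set $\Delta=\delta/4$ and $J=\lfloor K/R\rfloor+1$. For $i\in\{0,\dots,I\}$, let $(z_i,c_i)$ denote the output of a run of Algorithm 5.1 with weight $\eta_i=2^i\Delta$. Each index is run at most once. We call the run *low* if $c_i\le2\Delta$, and *high* otherwise.

We first run the indices $0$ and $I$. Run 0 is low, by (5.4) and $\operatorname{gap}^u\ge-1$. If run $I$ is low, we return $z_I$. Indeed, $\operatorname{gap}^l(z_I)\le2\Delta$ and $\operatorname{gap}^u(z_I)\le\Delta/\eta_I\le\varepsilon$.

Otherwise we bisect the index interval, keeping a low run at its left end and a high run at its right end. This needs no monotonicity of $c_i$ in $i$. After at most $R$ runs in total, we have a low run $i$ and a high run $i+1$. We return

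$$
z=(1-\lambda)z_i+\lambda z_{i+1},\qquad \lambda\triangleq2\Delta/c_{i+1}\in(0,1).
$$

By convexity and (5.4), $\operatorname{gap}^l(z)\le c_i+\lambda c_{i+1}\le\delta$, and

$$
\eta_i\operatorname{gap}^u(z)\le(1-\lambda)\Delta+\frac\lambda2(\Delta-c_{i+1})=-\frac{\lambda\Delta}2<0 .
$$

The number of adjoint calls is at most $R(J-1)\le K$. In each run $\eta\le2\Delta/\varepsilon$ and $J\ge(K+1)/R$, so

$$
\frac\Lambda\Delta\le\frac2\varepsilon+\frac6\Delta\max\left\{1,\frac{32R}{(K+1)\Delta}\right\}.
$$

Summing $2\lceil16\Lambda^2/\Delta^2\rceil$ over at most $R$ runs gives (5.5). ∎

## 6. Complexity bounds for every adjoint budget

We now combine the results of sections 4 and 5. Recall that $\Phi$ is defined in (1.1) and that $R=O(\log\log\varepsilon^{-1})$.

**THEOREM 6.1.** *There is an absolute constant $C$ such that, for all $\delta,\varepsilon\in(0,1/128]$ and all integers $K\ge0$,*

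$$
C^{-1}\Phi(\delta,\varepsilon,K)\le\mathcal T(\delta,\varepsilon,K)\le CR^3\,\Phi(\delta,\varepsilon,K).
$$

*If $\varepsilon\ge(K+1)\delta$, the factor $R^3$ can be omitted.*

*Proof.* For the lower bound, Proposition 4.3 accounts for the first two terms of $\Phi$. Let $n=\max\{K+3,\lceil\varepsilon/\delta\rceil\}$, so that $n\delta\le3\max\{\varepsilon,(K+1)\delta\}$. If $1040\,n\delta\le1$, Theorem 4.2 accounts for the third term. Otherwise the third term is at most $3120^2/\delta^2$, and Proposition 4.3 suffices.

If $\varepsilon<(K+1)\delta$, the upper bound follows from Theorem 5.3. If $\varepsilon\ge(K+1)\delta$, then $\Phi\ge(\delta\varepsilon)^{-2}$. In this case the Tikhonov method with constant parameters needs $O((\delta\varepsilon)^{-2})$ forward calls and no adjoint call (Appendix A.2). ∎

Table 1 lists the bounds for equal tolerances. In particular, a method with $O(\delta^{-2})$ forward calls must make $\Omega(1/\delta)$ adjoint calls.

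| adjoint calls $K$ | lower bound | upper bound |
|---|---|---|
| $0$ | $\Omega(\delta^{-4})$ | $O(\delta^{-4})$, from [13] |
| $\lfloor\delta^{-\kappa}\rfloor$, $0<\kappa<1$ | $\Omega(\delta^{-4+2\kappa})$ | $O(R^3\delta^{-4+2\kappa})$ |
| at least $R/\delta$ | $\Omega(\delta^{-2})$ | $O(R\,\delta^{-2})$ |

TABLE 1. *Forward calls needed for a $(\delta,\delta)$-solution under Assumptions **A** and **B**.*

For two familiar classes of games, forward calls already supply the adjoint information.

**COROLLARY 6.2.** *Let Assumptions **A** and **B** hold. Suppose that $M$ is known to be symmetric, or that the lower level is known to have two players with $\theta^l_2=-\theta^l_1$. Then a $(\delta,\varepsilon)$-solution can be found with $O(R(\delta^{-2}+\varepsilon^{-2}))$ forward calls and no adjoint call.*

*Proof.* Apply Theorem 5.3 with $K=\lceil R/\delta\rceil$. The adjoint calls serve only to compute $\bar s=(M+M^\top)(\bar y-\bar v)$. In the first case, $\bar s=2(A(\bar y)-A(\bar v))$. In the second, $M+M^\top$ is twice the block diagonal of $M$. With $x=(\bar v^1,\bar y^2)\in Y$, we then have

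$$
\bar s=2\left(A^1(\bar y)-A^1(x),\ A^2(x)-A^2(\bar v)\right).
$$

So each adjoint call can be replaced by at most one forward call. ∎

By contrast, Theorem 4.2 with $n=3$ shows that monotone games with four lower-level players need $\Omega(\delta^{-4})$ calls to the same forward oracle when $\varepsilon=\delta$.

*Remark 6.3.* The obstruction in Theorem 4.2 concerns subgradients of the nonsmooth term. The bound persists, in a larger dimension, if any prescribed number of additional products with $M$ is granted for free. In Appendix A.1 such a product is handled like a forward call that does not increase $t$, and only the count $H$ changes.

*Remark 6.4.* The lower bounds concern methods whose guarantees do not depend on the dimension. They do not apply when proximal maps of the nonsmooth terms are available, which is the setting of [8]. If $M$ is stored explicitly, a product with $M^\top$ costs as much as one with $M$, and the last row of Table 1 is the relevant one.

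## 7. Conclusions

Under Assumptions **A** and **B**, our findings are the following.

1. The $O(\delta^{-4})$ bound of [13] is optimal among dimension-free methods that use forward calls only, randomized ones included (Theorem 4.2). Since our instances belong to the class of [13], the bound is also optimal for that class.
2. A budget of $K$ adjoint calls reduces the cost by a factor of order $(K+1)^2$, until the single-level order $\delta^{-2}$ is reached. This is exact up to doubly logarithmic factors (Theorem 6.1).
3. If the quadratic part of the lower level has a symmetric Jacobian or is a two-player zero-sum game, the order $\delta^{-2}\log\log\delta^{-1}$ is reached with forward calls alone (Corollary 6.2).

We have not determined whether the doubly logarithmic factors are necessary. Our algorithm also relies on $A$ being affine, and we make no claim on the corresponding trade-off for nonquadratic smooth terms.

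## Appendix A. Additional results

### A.1. Proof of Lemma 4.1

By conditioning on the seed, we may assume that the method is deterministic.

We use a standard property of independent Haar matrices, which follows by induction from their invariance. Suppose that vectors $V_ix$ or $V_i^\top x$ are disclosed one at a time, each choice being determined by the earlier disclosures. At each stage, every $V_i$ is then known on a subspace $L_i$. Conditionally on the disclosures, the restrictions of the $V_i$ to $L_i^\perp$ are independent, uniformly distributed isometries onto $(V_iL_i)^\perp$.

We build a sequence of disclosures that determines all the oracle's answers.

*The known subspaces.* After $t$ forward and $\kappa$ adjoint calls, we maintain

$$
L=\operatorname{span}\{e_1,\dots,e_t,b_1,b_2,\dots\},\qquad
L_i=\begin{cases}L,& i<n-\kappa,\\ L+\mathbb R\omega,& i\ge n-\kappa,\end{cases}
$$

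where $b_1,b_2,\dots$ is a finite list of orthonormal vectors. Initially the list is empty and we disclose $V_n\omega$. Note that $L_0\subseteq\dots\subseteq L_n$. Since $n-\kappa\ge3$, we always have $L_0=L_1=L_2=L$.

*Processing a vector.* Whenever the method submits a vector $x$, as a call or as its output, we examine $i=0,\dots,n$ in turn. If $x^i\notin V_iL_i$, let $\hat x$ be the normalized component of $x^i$ orthogonal to $V_iL_i$. We disclose $b=V_i^\top\hat x$, append it to the list, and disclose $V_jb$ for every $j$. Conditionally on the past, $b$ is uniform on the unit sphere of the previous $L_i^\perp$. In particular, it is orthogonal to the earlier vectors of the list.

After this, $y=V^\top x$ is determined by the disclosures, and $y^i\in L_i$ for all $i$. The list never has more than $H$ vectors, so $\dim L_i\le H+T+1$.

*The exceptional event.* Let $\Pi$ be the projection onto $\operatorname{span}\{e_1,\dots,e_m\}$. We abort the construction as soon as $\sum_j\|\Pi b_j\|^2>\zeta^2/4$. Each new summand has conditional expectation at most $m/(d-H-T-1)$. By Markov's inequality, the probability of aborting is at most

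$$
\frac{4Hm}{\zeta^2(d-H-T-1)}\le\frac14 .
$$

Suppose we have not aborted. Write any $w\in L$ as $w=w'+w''$, with $w'\in\operatorname{span}\{e_1,\dots,e_t\}$ and $w''\in\operatorname{span}\{b_j\}$. The Cauchy–Schwarz inequality gives $\|\Pi w''\|\le\frac\zeta2\|w''\|$. Hence $\|w\|\ge\|w''-\Pi w''\|\ge\frac12\|w''\|$, and

$$
|w_j|=|w''_j|\le\zeta\|w\|\qquad\forall w\in L,\ \ t<j\le m. \tag{A.1}
$$

*Forward calls.* Consider call number $t+1$, after its argument has been processed. We have $y^0\in L$ and $\|y^0\|\le1/4$. So (A.1) gives, for $t+1<j\le m$,

$$
(\omega_{t+1}-y^0_{t+1})-(\omega_j-y^0_j)\ge\zeta-\zeta/2>0 .
$$

Therefore $\partial\chi(y^0)\subseteq\operatorname{span}\{e_1,\dots,e_{t+1}\}$. We disclose $V_ie_{t+1}$ for all $i$ and increase $t$.

Since $B$ is lower triangular, $(My)^i\in L_i$ for every $i$. The least-norm subgradient of $\|\cdot-2\sigma\omega\|$ at $y^n$ belongs to $L_n$. Thus block $i$ of each returned vector is the image under $V_i$ of a known element of $L_i$. The payoff values depend only on $y$. The disclosures therefore determine the whole answer.

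*Adjoint calls.* Consider call number $\kappa+1$, again after processing. We disclose $V_{n-\kappa-1}\omega$. Block $i$ of the answer is $V_i\sum_{j\ge i}B_{ji}y^j$.

If $i<n-\kappa-1$, only indices $j\le\max\{i+1,2\}<n-\kappa$ contribute, so the sum lies in $L$. For the other indices $i$, the sum lies in $L+\mathbb R\omega$, on which $V_i$ is now known. The answer is again determined, and we increase $\kappa$.

By induction, each vector that the method submits is a function of the earlier disclosures, as the Haar property requires. Once the output has been processed, $z^0,z^1\in L$ and $t\le T$. Unless we have aborted, (A.1) yields (4.1). ∎

### A.2. The Tikhonov method with constant parameters

We recall the argument of [13, Theorem 4.6 and Proposition A.7], with a constant stepsize. Let $T=\lceil36/(\delta\varepsilon)^2\rceil$, $\eta=\delta/2$ and $\gamma=1/(3\sqrt T)$. Iterate $y_{k+1}=P_Y(y_k-\gamma(f_k+\eta g_k))$ with $f_k\in F(y_k)$ and $g_k\in G(y_k)$, and let $z$ be the mean of $y_1,\dots,y_T$. Since $\|f_k+\eta g_k\|\le3$, the projection inequality and monotonicity give

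$$
(f_v+\eta g_v)^\top(z-v)\le\frac1{2\gamma T}+\frac{9\gamma}2\le\frac{\delta\varepsilon}2\qquad\forall v\in Y,\ f_v\in F(v),\ g_v\in G(v).
$$

Hence $\operatorname{gap}^l(z)\le\delta\varepsilon/2+\eta\le\delta$. For $v\in E$, choosing $f_v$ as in (2.1) gives $\operatorname{gap}^u(z)\le\delta\varepsilon/(2\eta)=\varepsilon$. ∎
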